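# Two-Stage Online Knapsack with Multiple Knapsacks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the two-stage online knapsack problem of Im, Kumar, Montazer Qaem, and Purohit, an item that is passed over on arrival can still be accepted at the end, for a fraction $\lambda$ of its profit. We ask what this second chance is worth when there are many knapsacks and each item is eligible for only some of them. For small or divisible items, we determine the optimal competitive ratio for every $\lambda$ and every range of values. When all values are equal, the problem is online bipartite matching with a second stage, and the ratio is
$$1-(1-\lambda)\exp\big(-e^{-\lambda/(1-\lambda)}\big).$$
Our algorithm combines water-filling with reservations that hold room for a waiting item without fixing its knapsack. We also show that for $\lambda\ge 0.783$, an algorithm that looks only at the current loads does no better than postponing every item.

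## 1 Introduction

An online algorithm loses to the optimum because it must decide too early. Many services soften this requirement with a waiting list: a request that is not confirmed at once may be served after all demand is known, at a lower price. Im, Kumar, Montazer Qaem, and Purohit [9] introduced the *two-stage online knapsack* problem to model this option, and derived the optimal competitive ratio for a single knapsack.

With a single knapsack, the only reason to wait is that a more valuable item may come. With several knapsacks there is a second reason: we may not know *where* the item should go. Waiting is then useful even if all values are equal. It is also harder to manage, because an item accepted now can take the only place where a waiting item fits. In this paper we find the best way to use the second stage in this setting.

**The Problem.** In the *two-stage multiple knapsack* problem (2S-KNAPSACKS), each knapsack $i$ has a known integer capacity $B_i$. Items arrive online. Item $j$ reveals an integer size $s_j$, a *value* (profit per unit size) $v_j\in[v_{\min},v_{\max}]$, and the set of knapsacks for which it is eligible. The value range is known, and we scale it to $[1,R]$.

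In the first stage, the algorithm either places the arriving item irrevocably in an eligible knapsack or passes over it. After the last arrival it may place any remaining items in the remaining capacity, earning $\lambda v_j$ per unit size. Here $0<\lambda<1$ is known. An algorithm is *$c$-competitive* if, on every fixed input, its expected profit is at least $c\cdot\mathrm{OPT}$, where OPT is the undiscounted offline optimum.

Two guarantees follow from what is known. Postponing everything gives $\lambda$. Ignoring the second stage gives the ratio of Ma and Simchi-Levi [13] for small items, which is $1-1/e$ when $R=1$. Dividing the resources between these two strategies only averages their guarantees.

### 1.1 Our Results and Techniques

Let $\mu=\lambda/(1-\lambda)$ and $L=(1-R^{-\mu})/\mu$. Define $t\in(0,e^{-\mu}]$ and $\Gamma=\Gamma(\lambda,R)$ by
$$\Gamma=1-(1-\lambda)e^{-t},\qquad (1-\lambda)(1-te^{\mu})=L\,\Gamma. \tag{1}$$
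There is exactly one solution. Indeed, $(1-\lambda)(1-te^\mu)-L\Gamma$ is strictly decreasing in $t$, positive at $t=0$ because $L<1/\mu$, and nonpositive at $t=e^{-\mu}$.

Our main result is that $\Gamma$ is the optimal ratio.

**Theorem 1.** *For* 2S-KNAPSACKS *with any $0<\lambda<1$ and $R\ge1$, the following hold.*

1. *For divisible items there is a deterministic $\Gamma$-competitive algorithm.*
2. *For indivisible items with $\min_i B_i\ge\kappa\max_j s_j$, there is a randomized $\big(1-O(\sqrt{\log\kappa/\kappa})\big)\Gamma$-competitive algorithm.*
3. *No randomized algorithm has a ratio larger than $\Gamma$. This holds even if the items are divisible and arbitrarily small, and the sequence of their sizes and values is known in advance.*

For $R=1$ we get $t=e^{-\mu}$ and the formula in the abstract, which exceeds $\max\{\lambda,1-1/e\}$ for every $0<\lambda<1$. For example, at $\lambda=1-1/e$ both earlier strategies give about $0.632$, whereas $\Gamma\approx0.693$. We have $\Gamma>\lambda$ for every $R$, so postponing everything is never optimal, however small the discount. As $\lambda\to0$, (1) becomes $1-t=(1-e^{-t})\ln R$ and recovers the ratio of [13].

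Part 3 also shows that even exact frequency predictions, which give ratio 1 for a single knapsack [9], do not improve the worst case here.

Our algorithm, USHER, cuts the knapsacks into layers indexed by $y\in[0,1)$ and fills them from the bottom. In its main regime, an item that finds its knapsacks filled to level $\ell$ has a fraction $\ell$ accepted at once. The other $1-\ell$ waits, spread over the layers above $\ell$. Thus, in this regime, fuller knapsacks lead to *more* immediate acceptance.

The difficulty is to stop later items from displacing the waiting ones. For this, USHER keeps an independent set of a transversal matroid in each layer. The set contains both placements and *reservations*. A reservation guarantees that a waiting item will fit somewhere in the layer, and leaves open where.

**Need for Reservations.** For a single knapsack, a threshold on the load is optimal [9]. For $\lambda\le1/2$, USHER likewise makes no reservations and is a form of water-filling. In contrast, for $\lambda\ge0.783$ we show that no load-based algorithm has a ratio above $\lambda$ (Section 3.2).

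### 1.2 Other Related Work

The ratio $1-1/e$ is due to Karp, Vazirani, and Vazirani [11] for matching, and to Kalyanasundaram and Pruhs [10] and Mehta et al. [14] for large capacities. Ma and Simchi-Levi [13] find the tight ratio for bounded values, which in their model may also depend on the knapsack. We use three standard tools from this literature: water-filling, splitting profit by a level-dependent price [3, 4], and the random upper-triangular instance [11]. Water-filling has also been extended to matroid constraints given in the input [8, 16]. Our matroid is instead generated by the waiting items.

Irrevocability has been relaxed in other ways, including reservation fees [1], late acceptance [2], deferred choice of a partner [12], and arrival in batches [7]. Ekbatani, Feng, and Niazadeh [6] find tight ratios for the opposite kind of recourse, in which an acceptance can be cancelled for a fee. A recent preprint [17] studies edge-weighted matching in which unmatched demand is retained and decays on a public schedule. It includes an exact bounded-range analysis for two batches and one offline vertex. We are not aware of an earlier tight bound for 2S-KNAPSACKS at any $0<\lambda<1$, even with $R=1$.

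## 2 Preliminaries

We work with divisible items. An algorithm places an amount $x_{ij}$ of item $j$ in knapsack $i$ in the first stage and an amount $w_{ij}$ in the second, and earns $\sum_{i,j}v_j(x_{ij}+\lambda w_{ij})$. The following routine rounding lemma is proved in Appendix A.

**Lemma 2.** *A deterministic $c$-competitive algorithm for divisible items yields a randomized $\big(1-O(\sqrt{\log\kappa/\kappa})\big)c$-competitive algorithm for indivisible items with $\min_iB_i\ge\kappa\max_js_j$.*

We split item $j$ into $s_j$ consecutive unit items, and knapsack $i$ into $B_i$ unit *slots*. From now on, item $j$ has size one and a set $N_j$ of eligible slots. By the integrality of bipartite matching, $\mathrm{OPT}=\sum_{j\in O}v_j$ for a set $O$ of items that can be matched to distinct eligible slots.

**Pins and Independent Sets.** For each slot $a$ we introduce a *pin* $p_a$, a dummy item that is eligible only for $a$. A set of items and pins is *independent* if its members can be matched to distinct eligible slots. These sets form a matroid [5], and we write $\mathrm{rk}$ and $\mathrm{span}$ for its rank and span. Independence of a set of pins and already revealed items can be tested online. Let $P_j=\{p_a:a\in N_j\}$.

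**Lemma 3.** *Let $Z$ be independent and let $j\notin Z$ be an item. Then $j\in\mathrm{span}(Z)$ if and only if $P_j\subseteq\mathrm{span}(Z)$.*

*Proof.* If some $p_a\in P_j$ is not spanned by $Z$, take a matching of $Z\cup\{p_a\}$ and replace $p_a$ by $j$. Conversely, if a matching of $Z\cup\{j\}$ sends $j$ to $a$, then $p_a\notin Z$, and we can replace $j$ by $p_a$. $\square$

## 3 The USHER Algorithm

For each *layer* $y\in[0,1)$, the algorithm maintains an independent set $Z_y$, which is initially empty and only grows. A pin $p_a\in Z_y$ means that layer $y$ of slot $a$ has been given away. An item $j\in Z_y$ holds a reservation in layer $y$. All ties are broken in a fixed order.

**Step 1.** Before any item arrives, we give each layer a price. Let $\varepsilon=\Gamma-\lambda=(1-\lambda)(1-e^{-t})$ and $t'=te^{\mu}\le1$. Define
$$g(y)=\begin{cases}(1-\lambda)e^{y-t}, & 0\le y\le t,\\[2pt] (1-\lambda)\big(1+\ln(y/t)\big), & t\le y\le t',\\[2pt] \Big(\dfrac{\varepsilon+\lambda y}{\varepsilon+\lambda t'}\Big)^{1/\mu}, & t'\le y\le1,\end{cases}\qquad G(y)=\int_0^y g(z)\,\mathrm dz .$$
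The function $g$ is continuous and strictly increasing, with $g(0)=1-\Gamma$, $g(t)=1-\lambda$, and $g(t')=1$. Also $g(1)=R$, because (1) gives
$$g(1)^{-\mu}=1-\lambda(1-t')/\Gamma=1-\mu L=R^{-\mu}.$$

**Step 2.** When item $j$ arrives, let
$$d_j(y)=\mathrm{rk}(Z_y\cup P_j)-|Z_y|,\qquad F_j(y)=\int_0^y d_j(z)\,\mathrm dz .$$
Thus $d_j(y)$ is the number of slots that $j$ can take in layer $y$ without breaking a reservation. The *level* $\ell_j$ is the smallest $y\in[0,1]$ that satisfies at least one of the following conditions:

- (a) $F_j(y)\ge1$;
- (b) $F_j(y)\ge y$ and $g(y)\ge(1-\lambda)v_j$;
- (c) $g(y)\ge v_j$.

The level exists because the conditions are closed and (c) holds at $y=1$.

In each layer $y<\ell_j$, add $d_j(y)$ pins of $P_j$ to $Z_y$, keeping it independent. Place in slot $a$ an amount of $j$ equal to the measure of the layers in which $p_a$ was just added. The total amount placed is $x_j=F_j(\ell_j)$.

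**Step 3.** Item $j$ *waits* in the layers
$$W_j=\big[\ell_j,\ \ell_j+1-\max\{x_j,\ell_j\}\big)\subseteq[0,1).$$
In each layer $y\in W_j$ with $g(y)<\lambda v_j$, make a reservation by adding $j$ to $Z_y$.

**Step 4.** In the second stage, treat each layer $y$ separately. Start from $Z_y$ and scan the items $j\notin Z_y$ with $y\in W_j$ in nonincreasing order of value. Add each one that preserves independence. Call the result $\hat Z_y$, and match it to the slots. Finally, place in slot $a$ an amount of item $j$ equal to the measure of the layers in which $j$ is matched to $a$.

All these sets are piecewise constant in $y$, and each item creates at most three breakpoints. The algorithm therefore needs polynomially many matching computations and real operations, in the number of slots and unit items.

### 3.1 Analysis

We first record the consequences of the rule in Step 2 and check that the algorithm is feasible.

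**Claim 4.** *Every item has $\ell_j>0$, $x_j\le1$, and $g(\ell_j)\le v_j$. Moreover:*

1. *if $x_j>\ell_j$, then $g(\ell_j)\le(1-\lambda)v_j$;*
2. *if $x_j<\ell_j$, then $g(\ell_j)=v_j$;*
3. *if $x_j<1$, then $g(\ell_j)\ge(1-\lambda)v_j$, and hence $\ell_j\ge t$.*

*Proof.* None of (a)–(c) holds at $y=0$, so $\ell_j>0$. If $x_j>1$ or $g(\ell_j)>v_j$, then by continuity (a) or (c) would hold slightly below $\ell_j$. Likewise, if part 1 failed, (b) would hold slightly below $\ell_j$. If $x_j<\ell_j$, then (a) and (b) fail at $\ell_j$, so (c) holds. If $x_j<1$, then (b) or (c) holds, and each gives $g(\ell_j)\ge(1-\lambda)v_j\ge g(t)$. $\square$

**Claim 5.** *After each arrival, every $Z_y$ is independent, and $Z_{y'}\subseteq\mathrm{span}(Z_y)$ whenever $y<y'$. Further, every item $j$ that has arrived lies in $\mathrm{span}(Z_y)$ for all $y<\ell_j$.*

*Proof.* We use induction on the arrivals. Consider item $j$. In a layer $y<\ell_j$, Step 2 preserves independence and makes $Z_y$ span $P_j$. By Lemma 3, $Z_y$ then spans $j$, and it continues to do so as it grows.

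Suppose $j$ receives a reservation in layer $y'$. Then $g(\ell_j)\le g(y')<v_j$, so Claim 4 gives $x_j\ge\ell_j>0$. Hence $d_j(y)\ge1$ for some $y<\ell_j\le y'$. Just before $j$ arrived, some pin of $P_j$ was therefore outside $\mathrm{span}(Z_y)$, and by induction also outside $\mathrm{span}(Z_{y'})$. By Lemma 3, adding $j$ keeps $Z_{y'}$ independent.

It remains to show, for any $y<y'$, that the updated $Z_y$ spans the new elements of $Z_{y'}$. If $y<\ell_j$, it spans all of $P_j\cup\{j\}$. If $y\ge\ell_j$, the only possible new element of $Z_{y'}$ is $j$. In that case $y'\in W_j$, so $y\in W_j$, and $g(y)<g(y')<\lambda v_j$. Thus $j$ was added to $Z_y$ as well. $\square$

In each layer, a slot is used by at most one member of $\hat Z_y$, so its total load over both stages is at most one. Item $j$ belongs to $\hat Z_y$ only if $y\in W_j$, so at most $x_j+|W_j|\le1$ of it is placed. The algorithm is therefore feasible.

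We next compare the algorithm with the optimum one layer at a time. In layer $y$, give every pin the weight $\omega_y(p_a)=g(y)$, and give item $j$ the weight
$$\omega_y(j)=\begin{cases}g(y), & y<\ell_j,\\ \lambda v_j, & y\in W_j,\\ 0, & \text{otherwise.}\end{cases}$$

**Claim 6.** *For every layer $y$, we have $\omega_y(\hat Z_y)\ge\omega_y(O)$.*

*Proof.* Fix $\theta\ge0$. Let $O^\theta$ and $\hat Z^\theta$ consist of the members of $O$ and $\hat Z_y$, respectively, whose weight exceeds $\theta$. We show that $\hat Z^\theta$ spans every $j\in O^\theta$. This is clear if $j\in Z_y$.

If $j\notin Z_y$, then $\theta<\omega_y(j)\le g(y)$, because a waiting item of weight above $g(y)$ has a reservation. Every member of $Z_y$ has weight at least $g(y)$, so $Z_y\subseteq\hat Z^\theta$. If $y<\ell_j$, then $Z_y$ spans $j$ by Claim 5. If $y\in W_j$, then $j$ is spanned by the set that Step 4 holds just after scanning $j$. All members of that set have weight at least $\omega_y(j)>\theta$.

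Since $O^\theta$ is independent, it follows that $|O^\theta|\le|\hat Z^\theta|$. Integrating over $\theta$ proves the claim. $\square$

Let ALG be the profit of the algorithm, and define
$$\phi_v(\ell,x)=G(\ell)+x\,\big(v-g(\ell)\big)+\lambda v\,\big(1-\max\{x,\ell\}\big).$$

**Claim 7.** $\mathrm{ALG}\ge\sum_{j\in O}\phi_{v_j}(\ell_j,x_j)$.

*Proof.* A pin that item $j$ adds in layer $y$ earns profit at rate $v_j$, which we split into $v_j-g(y)$ and the weight $g(y)$ of the pin. An item in $\hat Z_y$ earns profit at a rate equal to its weight. Hence
$$\mathrm{ALG}=\sum_j\int_0^{\ell_j}d_j(y)\big(v_j-g(y)\big)\,\mathrm dy+\int_0^1\omega_y(\hat Z_y)\,\mathrm dy .$$
The $j$th term of the sum is at least $x_j(v_j-g(\ell_j))\ge0$, so we may drop the items outside $O$. By Claim 6, the last integral is at least
$$\sum_{j\in O}\int_0^1\omega_y(j)\,\mathrm dy=\sum_{j\in O}\big(G(\ell_j)+\lambda v_j|W_j|\big).\qquad\square$$

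The prices were chosen to make each of these terms large enough.

**Claim 8.** *For every item $j$, we have $\phi_{v_j}(\ell_j,x_j)\ge\Gamma v_j$.*

*Proof.* We drop the subscript $j$. If $\ell<t$, then $x=1$ by Claim 4, and $G(\ell)=g(\ell)-g(0)$. Thus $\phi_v(\ell,x)=v-(1-\Gamma)\ge\Gamma v$, since $v\ge1$.

Now let $\ell\ge t$. We first show that
$$y\,g(y)-G(y)=\max\{1,g(y)\}\cdot\big((1-\lambda)y-\varepsilon\big)\qquad\text{for all }y\in[t,1]. \tag{2}$$
At $y=t$ both sides equal $(1-\lambda)t-\varepsilon$. The left side has derivative $yg'(y)$. On $(t,t')$ this equals $1-\lambda$, which is the derivative of the right side. On $(t',1)$ we have $(1-\lambda)g=(\varepsilon+\lambda y)g'$, so the right side has derivative
$$g'\cdot\big((1-\lambda)y-\varepsilon\big)+(1-\lambda)g=yg'.$$
This proves (2). Using (2) and $\Gamma=\lambda+\varepsilon$,
$$\phi_v(\ell,\ell)-\Gamma v=\big(v-\max\{1,g(\ell)\}\big)\big((1-\lambda)\ell-\varepsilon\big)\ge0 .$$
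Here the first factor is nonnegative by Claim 4, and the second because $\varepsilon\le(1-\lambda)t$. Finally,
$$\phi_v(\ell,x)-\phi_v(\ell,\ell)=\begin{cases}(x-\ell)\big((1-\lambda)v-g(\ell)\big), & x\ge\ell,\\ (x-\ell)\big(v-g(\ell)\big), & x<\ell,\end{cases}$$
which is nonnegative by parts 1 and 2 of Claim 4. $\square$

Claims 7 and 8 give $\mathrm{ALG}\ge\Gamma\sum_{j\in O}v_j$, and so we have proved the following.

**Theorem 9.** USHER *is $\Gamma$-competitive for* 2S-KNAPSACKS *with divisible items.*

The same proof handles shared capacities, in which the vector of slot loads must lie in the independence polytope of a given matroid on the slots. Call a set of items and pins independent if it can be matched onto an independent set of slots. These sets again form a matroid [15, Section 11.2], and the proof of Lemma 3 is unchanged. The offline optimum is integral by the matroid intersection theorem. The algorithm is feasible because its load vector is an average, over the layers, of independent sets of slots.

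#### 3.1.1 Optimality of Competitive Ratio

We now show that no algorithm does better. We use an upper-triangular instance whose values rise near the end. To bound the profit, we put a toll on each knapsack. An item placed on arrival pays the average toll of its eligible knapsacks in expectation, and an item that waits pays at least the smallest one.

Let $z_1=e^{-t}$, $z_2=z_1e^{-\mu}$, and $z_3=z_2R^{-1/(1-\lambda)}$. Define two functions on $(0,1]$ as follows.

| Range of $z$ | $A(z)$ | $Q(z)$ |
|---|---|---|
| $(0,z_3]$ | $R$ | $R$ |
| $(z_3,z_2]$ | $(z_2/z)^{1-\lambda}$ | $\lambda A(z)$ |
| $(z_2,z_1]$ | $(1-\lambda)\big(1+\ln(z_1/z)\big)$ | $A(z)-(1-\lambda)$ |
| $(z_1,1]$ | $(1-\lambda)z_1/z$ | $0$ |

The function $A$ is continuous, and $Q$ is nonnegative and nonincreasing. On each piece $Q=(zA)'$, so $A(z)=\frac1z\int_0^zQ$. Let $v(z)=\max\{1,A(z)\}\in[1,R]$. Checking the four pieces gives
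$$\lambda v(z)-Q(z)\le v(z)-A(z), \tag{3}$$
with equality on the middle two.

**Claim 10.** $A(1)+\int_0^1\big(v(z)-A(z)\big)\,\mathrm dz=\Gamma\int_0^1v(z)\,\mathrm dz$.

*Proof.* For $1\le u<R$, the set $\{z:A(z)>u\}$ has measure $z_2u^{-1-\mu}$. Hence $\int_0^1v=1+z_2L$.

On $(0,z_2]$ we have $v=A$, and on $(z_2,z_1]$ we have $v-A=(1-\lambda)\ln(z/z_2)$. The left side of the claim is therefore
$$(1-\lambda)z_1+(1-\lambda)(\mu z_1-z_1+z_2)+\big(1-z_1-(1-\lambda)z_1t\big).$$
This simplifies to $\Gamma+(1-\lambda)z_2(1-te^\mu)$, which equals $\Gamma(1+z_2L)$ by (1). $\square$

**Theorem 11.** *For every positive integer $B$, no randomized algorithm has a ratio larger than $\Gamma$ on instances with divisible unit items and knapsacks of capacity $B$, even if it knows the sequence of values.*

*Proof.* Take $n$ knapsacks and a uniformly random ordering $\pi$ of them. For $k=n,n-1,\dots,1$, release a batch of $B$ items of value $v(k/n)$ that are eligible for the set $\{\pi(1),\dots,\pi(k)\}$. The sequence of values does not depend on $\pi$. Batch $k$ fits in knapsack $\pi(k)$, so $\mathrm{OPT}=B\sum_kv(k/n)$.

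Give knapsack $\pi(k)$ the toll $c_{\pi(k)}=n\int_{(k-1)/n}^{k/n}Q$. The tolls are nonnegative and sum to $nA(1)$. By the capacity constraints,
$$\mathrm{ALG}\le BnA(1)+\sum_{j}\sum_i\big[x_{ij}(v_j-c_i)+w_{ij}(\lambda v_j-c_i)\big].$$

Consider an item $j$ of batch $k$, and let $z=k/n$. Given everything the algorithm knows when $j$ arrives, the order of $\pi(1),\dots,\pi(k)$ is uniform. Each eligible knapsack thus has conditional expected toll $A(z)$, and
$$\mathbb E\sum_ix_{ij}(v_j-c_i)=\big(v(z)-A(z)\big)\,\mathbb E\sum_ix_{ij}.$$
Every eligible knapsack has toll at least $Q(z)$, so (3) gives $\lambda v_j-c_i\le v(z)-A(z)$. Since $v(z)\ge A(z)$ and $\sum_i(x_{ij}+w_{ij})\le1$, item $j$ contributes at most $v(z)-A(z)$ in expectation. Therefore
$$\frac{\mathbb E[\mathrm{ALG}]}{\mathrm{OPT}}\le\frac{A(1)+\frac1n\sum_k\big(v(k/n)-A(k/n)\big)}{\frac1n\sum_kv(k/n)} .$$
The same bound holds for some fixed $\pi$. By Claim 10, it tends to $\Gamma$ as $n\to\infty$. $\square$

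Theorems 9 and 11, together with Lemma 2, prove Theorem 1.

### 3.2 Need for Reservations

Suppose $\lambda\le1/2$. If $y\in W_j$, then $x_j<1$, and Claim 4 gives $g(y)\ge(1-\lambda)v_j\ge\lambda v_j$. So USHER makes no reservations, and its first stage depends only on the arriving item and the loads of the slots. One might hope that a suitable rule based on loads is optimal for every $\lambda$. We show that this fails already when all values equal 1 and all capacities are equal.

Call an algorithm *load-based* if its first stage has the following property. Whenever it receives a batch of identical items of total size $\sigma$, whose $d$ eligible knapsacks have a common load, it adds the same amount to each of them, and this amount depends only on that load and on $\sigma/d$. The class includes continuous water-filling in which the accepted fraction of each infinitesimal item is a function of the water level, and in particular threshold rules. The second stage is unrestricted.

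**Theorem 12.** *If $\lambda\ln\frac{\lambda}{1-\lambda}>1$, and in particular if $\lambda\ge0.783$, then no load-based algorithm has a competitive ratio larger than $\lambda$.*

*Proof.* We use unit capacities and rational sizes, which can be scaled to integers. Let $\eta=(1-\lambda)/\lambda<1$. Take a set $C$ of $m$ knapsacks arranged in a cycle, and $n=\lfloor m(1-\eta)/\eta\rfloor$ further knapsacks numbered $1,\dots,n$.

The instance has rounds $k=n,\dots,1$. Let $q_k=\lceil\eta(m+k)\rceil\le m$. Round $k$ has $m$ steps, one for each starting point of a cyclic interval $I\subseteq C$ of length $q_k$. The step releases two batches:

- a *mixed* batch of size $1/m$, eligible for $I\cup\{1,\dots,k\}$;
- a *core* batch of size $\frac{m-q_k}{m(k+q_k)}$, eligible for $C\setminus I$.

We first compute the optimum. The mixed batches of round $k$ fill knapsack $k$. Spreading each core batch evenly over its eligible knapsacks offers every knapsack of $C$ the amount $\frac1m\sum_k\frac{m-q_k}{k+q_k}$. As $m\to\infty$, this tends to
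$$\int_0^{(1-\eta)/\eta}\frac{1-\eta(1+z)}{z+\eta(1+z)}\,\mathrm dz=\frac{2\ln(1/\eta)-1+\eta^2}{(1+\eta)^2}=1+2\lambda\Big(\lambda\ln\frac{\lambda}{1-\lambda}-1\Big)>1 .$$
So for large $m$ all knapsacks can be filled, and $\mathrm{OPT}=m+n$.

Now consider a load-based algorithm. The eligible sets of the two batches in a step partition $C\cup\{1,\dots,k\}$, and the batches have the same size per eligible knapsack. By induction, these $m+k$ knapsacks have equal loads after every step. Hence, of the amount accepted in a step, a fraction $q_k/(m+k)\ge\eta$ consists of mixed items placed in $C$.

Let $X$ be the total amount accepted in the first stage. Let $X_{\mathrm{mix}}$ be the part that comes from mixed batches, and $X_C$ the part placed in $C$. Every placement involves a mixed item or a knapsack of $C$, and an amount of at least $\eta X$ involves both. Thus $X_{\mathrm{mix}}+X_C\ge(1+\eta)X=X/\lambda$.

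Every second-stage placement also involves a mixed item or a knapsack of $C$. The second stage therefore accepts at most $(n-X_{\mathrm{mix}})+(m-X_C)\le\mathrm{OPT}-X/\lambda$. The total profit is at most $X+\lambda(\mathrm{OPT}-X/\lambda)=\lambda\,\mathrm{OPT}$. $\square$

## 4 Conclusions

We determined the optimal competitive ratio of the two-stage problem with many knapsacks, for small or divisible items and for every discount and value range. Two cases remain open. One is indivisible items with unit capacities, where a randomized algorithm in the style of [11] might attain $\Gamma$. The other is values that depend on the knapsack, where an item no longer has a single level and Claim 6 does not apply.

## A Missing Proofs

*Proof of Lemma 2.* Let $\gamma=\sqrt{3\ln\kappa/\kappa}$ and $\delta=\gamma+1/\kappa$. We may assume that $\kappa$ is large enough that $\delta<1$. Simulate the algorithm for divisible items. Its amounts $x_{ij}$ and $w_{ij}$ depend only on the input.

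On arrival, item $j$ *picks* at most one knapsack, choosing $i$ with probability $(1-\delta)x_{ij}/s_j$. Let $r_j>0$ be the probability that it picks none. In that event, it picks $i$ in the second stage with conditional probability $(1-\delta)w_{ij}/(s_jr_j)$. These probabilities sum to at most one because $\sum_i(x_{ij}+w_{ij})\le s_j$. Different items pick independently. An item is placed in the knapsack it picks if it fits, and is discarded otherwise.

Fix $i$ and $j$, and let $Y$ be the total size of the other items that pick $i$ in either stage. Then $Y$ is independent of the choice of $j$. It is a sum of independent terms in $[0,B_i/\kappa]$, with mean at most $(1-\delta)B_i$ and variance at most $B_i^2/\kappa$. Item $j$ can fail to fit only if $Y>(1-1/\kappa)B_i$, which requires $Y-\mathbb E Y>\gamma B_i$. By Bernstein's inequality, this has probability at most $\exp(-\gamma^2\kappa/3)=1/\kappa$.

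The expected profit is therefore at least $(1-\delta)(1-1/\kappa)\sum_{i,j}v_j(x_{ij}+\lambda w_{ij})$. $\square$
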